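# Equilibrium Realizability with Bounded-Channel Strategies: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The *realizability* problem for a multiagent system asks for a pure-strategy Nash equilibrium in which exactly a prescribed set of agents meet their goals. Its complexity is known when strategies read the actions of all agents. We study it for *bounded-channel* strategies, where a directed network fixes whose actions each agent reads. Play is synchronous, the finite action alphabets are part of the input, and goals may refer to all agents.

We determine, for every network and every set of winners, whether the problem is decidable. There are two obstructions, *forks* and *loops*, and both can be detected in polynomial time. If neither is present, the problem is decidable for all ω-regular goals, and Moore machines suffice. If either is present, it is undecidable already for finite-horizon DFA goals, both for arbitrary strategies and for Moore machines. In particular, when observation is mutual, the problem is decidable for all sets of winners exactly when the network has no induced path or cycle on four vertices. The dichotomy extends to arbitrary families of deviating coalitions, each with its own requirement.

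## 1 Introduction

Equilibrium analysis of a multiagent system involves two tasks: checking a given strategy profile, and deciding whether a suitable profile exists. Iterated Boolean games (Gutierrez, Harrenstein, and Wooldridge 2015) are a standard model for both. For finite-horizon goals, Rajasekaran and Vardi (2021; 2022) showed that realizability is complete for PSPACE, EXPTIME, or 2EXPTIME according as the goals are deterministic, nondeterministic, or alternating automata (DFAs, NFAs, or AFAs). Verification is PSPACE-complete in all three cases.

Their verification results cover *bounded-channel* Moore machines, each of which reads only some of the agents. Their realizability algorithms, however, produce strategies that may read everyone. A designer whose agents have fixed channels can therefore check an equilibrium, but these algorithms do not find one that can be implemented. We ask for which arrangements of channels such an algorithm exists.

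Under imperfect information, equilibrium existence is in general decidable for two agents and undecidable for three (Gutierrez, Perelli, and Wooldridge 2018; Filiot, Gentilini, and Raskin 2018). Decidability is known when observations are linearly ordered (Berthon et al. 2021) and when monitoring is by a public signal (Bouyer 2018). Bouyer and Thomasset (2019), following Renault and Tomala (1998), allow arbitrary networks, but there every agent sees the sequence of states that determines the payoffs. None of these results classifies networks.

A classification does exist for distributed synthesis against a single environment. Building on Peterson and Reif (1979), Pnueli and Rosner (1990), and Kupferman and Vardi (2001), Finkbeiner and Schewe (2005) proved that an architecture is decidable exactly when it has no *information fork*. One might expect to obtain the answer for equilibria by applying this test to each possible deviator. That expectation fails. In a directed triangle, each deviator faces a two-agent pipeline, and yet realizability is undecidable. The reason is that an agent cannot tell whether its neighbor is deviating or is reacting to someone else, so the same part of its strategy must serve against several deviators.

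We give a criterion that accounts for this interaction. For pure strategies, with alphabets in the input and goals that may refer to all agents, realizability is decidable exactly when there is no *fork* and no *loop*. The positive half holds for all ω-regular goals, including LTL goals, and the negative half needs only finite-horizon goals. For mutual observation, the networks that are decidable for every set of winners have a simple form: the agents are arranged in a rooted forest, and each sees its ancestors and descendants. We prove the dichotomy for arbitrary families of deviating coalitions. It therefore also classifies synthesis with Byzantine faults, when the specification may depend on the faulty set and refer to all outputs. Dimitrova and Finkbeiner (2009) obtained decidability for a different fault model on fully connected architectures.

Our approach to decidability is to arrange the views of the agents in a tree of bounded depth. The tree changes over time, but only boundedly often along any one trace, and this permits a reduction to hierarchical synthesis. Subtrees are summarized by finitely many types, an idea taken from Nešetřil and Ossona de Mendez (2006) and Berwanger, Kaiser, and Puchala (2011). For undecidability, we propagate a decision along iterated transductions, as Berwanger and van den Bogaard (2015) do for two players; see also Schewe (2014). Here the propagation must pass through the deviations of different agents, using only the given channels.

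## 2 Background

### 2.1 Games and Channels

There is a set $\Omega$ of $k$ agents. In each round, every agent $v$ chooses an action from a finite nonempty alphabet $\Sigma_v$. We write $\Sigma_S=\prod_{v\in S}\Sigma_v$ and $\Sigma=\Sigma_\Omega$. A *history* is a finite word over $\Sigma$, and a *trace* is an infinite one. Each agent has a *goal*, which is an ω-regular set of traces. A *finite-horizon* goal is given by a finite automaton or an LTLf formula (De Giacomo and Vardi 2013), and consists of the traces that have an accepted prefix.

**Definition 2.1 (Network).** A *network* assigns to each agent $v$ a set $N(v)\subseteq\Omega\setminus\{v\}$. If $x\in N(v)$, we write $x\to v$ and say that $v$ *sees* $x$. The *view* of $v$ in a history or trace is its projection to $\Sigma_{N(v)}$. A *strategy* for $v$ is a function $\pi_v:(\Sigma_{N(v)})^*\to\Sigma_v$.

An agent that follows a strategy can recompute its own past actions, so it need not see itself. Finite-state strategies of this kind are the bounded-channel Moore machines of Rajasekaran and Vardi (2022).

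**Definition 2.2 (Deviant Trace).** Fix a profile $\pi$. For a history or trace $g$, let $\mathrm{dev}(g)$ be the set of agents that, in some round of $g$, do not play the action prescribed for their preceding view. We call $g$ *$X$-deviant* if $\mathrm{dev}(g)\subseteq X$. The unique $\emptyset$-deviant trace is the *primary trace*.

Note that the primary trace counts as $X$-deviant for every $X$. A profile is a *$W$-NE*, a Nash equilibrium whose set of winners is $W$, iff the primary trace satisfies the goal of each $i\in W$ and, for each $j\notin W$, no $\{j\}$-deviant trace satisfies the goal of $j$. The deviator's own channels are irrelevant, since it can produce any $\{j\}$-deviant trace by playing a fixed sequence.

**Definition 2.3 (Realizability).** An *architecture* is a network together with a family $\mathcal C$ of sets of agents, called *coalitions*, where $\emptyset\in\mathcal C$. An instance of its *realizability problem* consists of alphabets and an ω-regular *requirement* $\Phi_X$ for each $X\in\mathcal C$. The question is whether there is a *solution*: a profile under which, for each $X\in\mathcal C$, all $X$-deviant traces lie in $\Phi_X$.

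For $W$-NE realizability, take $\mathcal C_W=\{\emptyset\}\cup\{\{j\}:j\notin W\}$. The requirement $\Phi_\emptyset$ is the intersection of the winners' goals, and $\Phi_{\{j\}}$ is the complement of the goal of $j$. The definition also covers an agent that shows different variables to different observers. Use one vertex per variable, give these vertices the same channels, and let them deviate as one coalition.

### 2.2 Hierarchical Synthesis

Let $B$ and $\Lambda$ be finite sets. Regard an *input* in $(B^d)^\omega$ as a table with $d$ rows. Functions $\lambda_l:(B^l)^*\to\Lambda$, for $0\le l\le d$, attach $d+1$ outputs to each position $t\geq 0$. The $l$-th output is the value of $\lambda_l$ on the first $l$ rows and first $t$ columns. Thus $\lambda_0$ depends only on $t$.

**Theorem 1** (Pnueli and Rosner 1990; Kupferman and Vardi 2001; see Berwanger, Mathew, and van den Bogaard 2018, Theorem 2)**.** *Given an ω-regular set $\Psi\subseteq(B^d\times\Lambda^{d+1})^\omega$, it is decidable whether there are $\lambda_0,\dots,\lambda_d$ such that every input, together with its outputs, lies in $\Psi$. If there are, Moore machines for such functions can be computed.*

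## 3 Forks and Loops

For $X,S\subseteq\Omega$, let $R(X,S)$ be the set of endpoints $z_r$ of paths $z_0\to\dots\to z_r$ with $r\ge0$, $z_0\in X$, and $z_0,\dots,z_{r-1}\notin S$. Put
$$D_X(v)=R(X,N(v))\setminus N(v),\qquad F_X(v)=R(X,N(v))\cap N(v).$$
A deviation by $X$ can spread through $D_X(v)$ unseen by $v$. It first becomes visible in $F_X(v)$.

**Definition 3.1 (Link).** The *links* $u\sim_X v$ of an architecture are generated by three rules.

- **(R1)** If $X\in\mathcal C$ and $u,v\notin X$, then $u\sim_X v$.
- **(R2)** If $u\sim_X v$ and $Y\subseteq R(X,N(u)\cup N(v))$, then $u\sim_Y v$.
- **(R3)** If $u\sim_X z$, $z\sim_X v$, and $X\subseteq N(z)$, then $u\sim_X v$.

Informally, a link says that requirements can compare how $u$ and $v$ respond to a deviation by $X$. In (R2), the set $X$ stages what looks to both agents like a deviation by $Y$. In (R3), two comparisons are joined through an agent that sees the whole deviation.

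By induction on derivations, $u\sim_X v$ implies $v\sim_X u$, $v\sim_X v$, and $u,v\notin X$. By (R2), it also implies $u\sim_Y v$ for every $Y\subseteq X$.

**Definition 3.2 (Fork).** A *fork* is a link $u\sim_{\{p,q\}}v$ with $p\in N(u)\setminus N(v)$ and $q\in N(v)\setminus N(u)$.

**Definition 3.3 (Loop).** The *relay graph* has as vertices the pairs $(x,u)$ with $x\in N(u)$. It has an edge $(x,u)\Rightarrow(y,v)$ when
$$u\sim_{\{x\}}v,\qquad x\notin N(v),\qquad y\in F_{\{x\}}(v).$$
A *loop* is a directed cycle in the relay graph.

For example, the triangle $0\to1\to2\to0$ with $W=\emptyset$ has the loop $(0,1)\Rightarrow(1,2)\Rightarrow(2,0)\Rightarrow(0,1)$.

**Lemma 1.** *Given a network and a list of coalitions, forks and loops can be detected in polynomial time.*

*Proof.* Start from the links $u\sim_Yv$ with $Y\subseteq X\in\mathcal C$, $|Y|\le2$, and $u,v\notin X$. Close under (R2) and (R3), using only sets of size at most two. This takes polynomial time.

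If $u\sim_Xv$ is any link and $Y\subseteq X$ has size at most two, the procedure finds $u\sim_Yv$. This follows by induction on the derivation. For (R2), keep one source for each member of $Y$. For (R3), restrict both premises to $Y$. These links determine the forks and the relay graph. ∎

## 4 Realizability

In this section the architecture has no fork and no loop. Each requirement is given by a deterministic parity automaton. A requirement for the coalition $\Omega$ does not involve the profile and can be checked directly, so we assume $\Omega\notin\mathcal C$.

### 4.1 The Tree of Views

Fix a profile $\pi$. For a history $g$, let $r_v(g)$ be the history of the same length in which the agents of $N(v)$ act as in $g$ and all others follow $\pi$. It depends only on the view of $v$ in $g$, and it gives $v$ that same view.

**Lemma 2.** *If $g$ is $X$-deviant, then $r_v(g)$ agrees with $g$ on all agents outside $D_X(v)$, and $\mathrm{dev}(r_v(g))\subseteq F_X(v)$.*

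*Proof.* An agent outside $R(X,N(v))$ is not in $X$ and sees no member of $D_X(v)$. The first claim now follows by induction on rounds. Members of $N(v)$ copy $g$, and the other agents outside $D_X(v)$ follow $\pi$ on equal views in the two histories.

Only members of $N(v)$ can deviate in $r_v(g)$. A member of $N(v)\setminus F_X(v)$ has the same view and the same actions as in $g$, where it does not deviate. ∎

Write $u\succeq_Xv$ if $D_X(u)\cap N(v)=\emptyset$. Every member of $D_X(u)$ is reached from $X$ by a path inside $D_X(u)$, so this condition is equivalent to $D_X(u)\subseteq D_X(v)$. Hence $\succeq_X$ is a preorder.

**Lemma 3.** *Suppose $u\sim_Xv$. Then $u\succeq_Xv$ or $v\succeq_Xu$. In the first case, every $X$-deviant history $g$ satisfies*
$$r_v(r_u(g))=r_v(g)\quad\text{and}\quad u\sim_{\mathrm{dev}(r_u(g))}v.$$

*Proof.* If $u\not\succeq_Xv$, some path from $X$ avoids $N(u)$ and meets $N(v)$. Its first vertex $q$ in $N(v)$ lies in $R(X,N(u)\cup N(v))$ and outside $N(u)$. If also $v\not\succeq_Xu$, we obtain $p$ symmetrically, and (R2) gives a fork.

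Now let $u\succeq_Xv$. By Lemma 2, $v$ has the same view in $r_u(g)$ as in $g$, which gives the equation. Since $D_X(u)$ avoids both $N(u)$ and $N(v)$, we have $F_X(u)\subseteq R(X,N(u)\cup N(v))$. Lemma 2 and (R2) give the link. ∎

**Nodes.** By (R3), $\sim_X$ is an equivalence relation on the agents $u$ with $X\subseteq N(u)$ and $u\sim_Xu$. A *mode* is a pair $(X,U)$ where $U$ is one of its classes. There are at most $d:=k2^k$ modes.

A *node* is a pair $(g,U)$ such that $(\mathrm{dev}(g),U)$ is a mode. If $g$ is $X$-deviant and $v\sim_Xv$, then Lemmas 2 and 3 show that there is a unique node
$$n_v(g)=(r_v(g),U)\quad\text{with } v\in U.$$
It depends only on the view of $v$ in $g$.

For each length, exactly one node has no deviator. It consists of a prefix of the primary trace and the class $\Omega$, and we call it the *root*. For a mode $(X,U)$ with $X\neq\emptyset$, take $u\in U$ and put
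$$V(X,U)=\{v: u\sim_Xv,\ X\not\subseteq N(v)\}.$$
By (R3), this set does not depend on $u$, and its members are pairwise linked over $X$. If it is nonempty, Lemma 3 lets us fix a $\succeq_X$-greatest member $v^*$. The *parent* of a node $(g,U)$ of this mode is then $n_{v^*}(g)$. If the set is empty, the parent is the root of the same length. We count a node among its own ancestors.

**Lemma 4.**

1. *The nodes of each length form a tree of depth less than $d$.*
2. *If $(g,U)$ is a node, $u\in U$, and $u\sim_{\mathrm{dev}(g)}v$, then $n_v(g)$ is an ancestor of $(g,U)$.*

*Proof.* (1) Let $\ell(x,u)$ be the length of a longest path from $(x,u)$ in the relay graph. It is finite because there is no loop. If $u\sim_{\{x\}}u'$ and both agents see $x$, then $(x,u)$ and $(x,u')$ have the same successors by (R3), so $\ell(x,u)=\ell(x,u')$. We may therefore give a mode $(X,U)$ the weight
$$\sum_{x\in X}(k+1)^{\ell(x,u)},\qquad u\in U.$$

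We show that the weight drops on passing to the parent. This is clear if the parent is the root. Otherwise the parent's deviators lie in $F_X(v^*)$. A member $x$ of $X\cap N(v^*)$ has $\ell(x,v^*)=\ell(x,u)$. Every other $y\in F_X(v^*)$ satisfies $(x,u)\Rightarrow(y,v^*)$ for some $x\in X\setminus N(v^*)$, and so $\ell(y,v^*)<\ell(x,u)$. Thus each term belonging to the nonempty set $X\setminus N(v^*)$ is replaced by at most $k$ terms of smaller exponent. It follows that no mode repeats on a branch.

(2) We use induction on depth. Let $X=\mathrm{dev}(g)$. If $X\subseteq N(v)$, then $v\in U$ and $n_v(g)=(g,U)$. Otherwise $v\in V(X,U)$, so $v^*\sim_Xv$ and $v^*\succeq_Xv$. By Lemma 3, the induction hypothesis applies to the parent $n_{v^*}(g)$ and the agents $v^*,v$. It shows that $n_v(r_{v^*}(g))=n_v(g)$ is an ancestor of the parent. ∎

For $X\in\mathcal C$, the agents outside $X$ are pairwise linked over $X$. Fix a $\succeq_X$-greatest one, $u_X$. Lemmas 3 and 4 give the following property.

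> **(Branch)** If $g$ is $X$-deviant and $v\notin X$, then $n_v(g)$ is an ancestor of $n_{u_X}(g)$.

**Change over Time.** The *predecessor* of a node $n=(g\alpha,U)$, where $\alpha\in\Sigma$, is $\mathrm{pre}(n)=n_u(g)$ for $u\in U$. Links pass to subsets, so this node is defined, has history $g$, and does not depend on $u$. Since $r_v(g)$ is a prefix of $r_v(g\alpha)$, we have $\mathrm{pre}(n_v(g\alpha))=n_v(g)$.

The *shape* of a node is the sequence of modes on its branch. A node of positive length is *fresh* if its shape differs from that of its predecessor. A *thread* is a sequence of nodes, each the predecessor of the next. Put $K=(k+1)^d$.

**Lemma 5.**

1. *For a node $n$ of positive length, the ancestors that are not fresh form an initial segment of its branch. If such an ancestor has depth $j$, its predecessor is the ancestor of $\mathrm{pre}(n)$ at depth $j$.*
2. *The shape changes at most $K$ times along a thread.*

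*Proof.* (1) Suppose $n=(g\alpha,U)$ has parent $n_{v^*}(g\alpha)$, and let $u\in U$. Then $u\sim_{\mathrm{dev}(g)}v^*$, so Lemma 4 makes $n_{v^*}(g)$ an ancestor of $\mathrm{pre}(n)$. Also, the predecessor of a root is a root. Hence $\mathrm{pre}$ sends ancestors of $n$ to ancestors of $\mathrm{pre}(n)$.

If a non-root node has the same mode as its predecessor, the two parents are formed by the same rule. The predecessor of its parent is then the parent of its predecessor. In particular, if a node is not fresh, neither is its parent. Equal shapes have equal depths, which gives the last assertion.

(2) Along a thread the set of deviators only grows, and the mode changes only when this set does. So the thread splits into at most $k+1$ intervals of constant mode. On each interval, either the nodes are roots or their parents form a thread. Repeating the argument at most $d$ times gives at most $K$ intervals of constant shape. ∎

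### 4.2 Stacks

The trees depend on the profile, and an agent's depth varies over time. We now describe profiles in a fixed format to which Theorem 1 applies. Each agent will store its branch as a stack. When a node is fresh, its past is discarded and replaced by a finite type.

A *description* is a tuple $\delta=(X,q,c,(h_v)_{v\notin X})$. Here $X\in\mathcal C$, $q$ is a state of the automaton for $\Phi_X$, the *counter* $c$ lies in $\{0,\dots,K\}$, and the *heights* $h_v$ lie in $\{0,\dots,d\}$. Let $\Delta$ be the set of descriptions. Put $\Theta_0=\emptyset$ and $\Theta_{j+1}=2^\Delta\times2^{\Theta_j}$. These sets increase with $j$, and the members of $\Theta=\Theta_d$ are called *types*.

**Definition 4.1 (Stack and Update).** A *stack at time $t$* is a table with $t$ columns and $l\le d$ rows. Row $j$ belongs to $\bot^{b_j}\Theta\Sigma^*$, where $b_1\le\dots\le b_l$. A stack with no rows still records $t$. A row is *new* if it ends in its type. We write $\sigma|j$ for the first $j$ rows of $\sigma$.

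An *update* is a word $\alpha_1\cdots\alpha_i\,\theta_{i+1}\cdots\theta_m\in\Sigma^*\Theta^*$ with $m\le d$. It applies to a stack at time $t$ with at least $i$ rows. It appends $\alpha_j$ to row $j$ for $j\le i$, discards the other rows, and adds the rows $\bot^t\theta_{i+1},\dots,\bot^t\theta_m$.

**Definition 4.2 (Labeling).** A *labeling* $\lambda$ assigns to each stack $\sigma$:

- an action for each agent $v$;
- an update applicable to $\sigma$ for each agent $v$ and each $\beta\in\Sigma_{N(v)}$;
- a set of *announcements* $(\theta_1,\dots,\theta_r,\delta)\in\Theta^r\times\Delta$, where $0\le r\le d$.

A labeling defines a profile $\pi^\lambda$. Each agent begins with the empty stack. In each round it plays the action assigned to it at its stack, and then applies its update for what it has seen.

A *configuration* is a pair $(\sigma,\delta)$ in which $\sigma$ has $l=h_{u_X}$ rows and all $h_v\le l$. It is a *start* if, for some $i\le l$, the rows after the $i$-th are new, with types $\theta_{i+1},\dots,\theta_l$, and $\sigma|i$ announces $(\theta_{i+1},\dots,\theta_l,\delta)$.

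A *step* from $(\sigma,\delta)$ is a letter $\alpha\in\Sigma$ in which each $v\notin X$ plays its action at $\sigma|h_v$. Let $\eta_v$ be the update of $v$ at $\sigma|h_v$ for its view of $\alpha$. The step is *coherent* if every $\eta_v$ is a prefix of $\eta_{u_X}$. A coherent step is *steady* if $\eta_{u_X}\in\Sigma^l$, and is a *reset* otherwise. It leads to $(\sigma',\delta')$, where $\sigma'$ is obtained by applying $\eta_{u_X}$. In $\delta'$ the state has read $\alpha$, the heights are the lengths $|\eta_v|$, and the counter has grown by one if the step is a reset.

**Definition 4.3 (Good Labeling).** A labeling is *good* if the following hold.

- **(G1)** For each $X\in\mathcal C$, the empty stack at time $0$ announces the description with coalition $X$, the initial state, counter $0$, and all heights $0$.
- **(G2)** After a start and finitely many steady steps, every step is coherent. If it is a reset with $\eta_{u_X}=\alpha_1\cdots\alpha_i\theta_{i+1}\cdots\theta_m$, then the new counter is at most $K$ and $\sigma'|i$ announces $(\theta_{i+1},\dots,\theta_m,\delta')$.
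- **(G3)** Along every infinite sequence of steady steps from a start, the states satisfy the parity condition.

**Lemma 6.** *A solution exists iff a good labeling exists. If $\lambda$ is good, then $\pi^\lambda$ is a solution.*

*Proof.* (←) Let $\lambda$ be good, and take an $X$-deviant trace of $\pi^\lambda$ with $X\in\mathcal C$. Follow it from the start given by (G1). We maintain that the current configuration is reached from a start by steady steps, and that each $v\notin X$ holds the stack $\sigma|h_v$.

The next letter of the trace is then a step. By (G2) it is coherent, which preserves the statement about the agents' stacks. Again by (G2), it is steady or leads to a start. The counter allows at most $K$ resets. Hence (G3) applies to a suffix of the trace, and the trace lies in $\Phi_X$.

(→) Let $\pi$ be a solution, and form its trees. A *world* is a pair $(X,g)$ with $X\in\mathcal C$ and $g$ an $X$-deviant history. Attach it to the node $n_{u_X}(g)$. Its description records $X$, the state reached on $g$, the number of changes in the shape of $n_{u_X}$ along the prefixes of $g$, and the depths of the nodes $n_v(g)$ for $v\notin X$.

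The type of a node is the pair consisting of the set of descriptions of its attached worlds and the set of types of its children. By Lemmas 4 and 5, these descriptions and types belong to $\Delta$ and $\Theta$.

Define a partial map $\varphi$ from stacks at time $t$ to nodes of length $t$. The empty stack goes to the root. Let $\sigma$ have $l\ge1$ rows, and suppose that $p=\varphi(\sigma|(l-1))$ is defined.

- If row $l$ is new, with type $\theta$, let $\varphi(\sigma)$ be a chosen child of $p$ of type $\theta$, if there is one.
- Otherwise row $l$ ends in some $\alpha\in\Sigma$, and deleting the last column leaves a stack. If that stack is mapped to $(g,U)$ and $(g\alpha,U)$ is a child of $p$, let $\varphi(\sigma)=(g\alpha,U)$.

In all other cases $\varphi(\sigma)$ is undefined. When it is defined, $\varphi(\sigma|j)$ is its ancestor at depth $j$.

Label a stack with $\varphi(\sigma)=(g,U)$ as follows.

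- An agent $v\in U$ plays what $\pi_v$ prescribes for its view of $g$.
- Suppose that this view followed by $\beta$ is the view of $v$ in a world $(X,g')$ with $v\notin X$. The update for $v$ and $\beta$ is read off the branch of $n_v(g')$, omitting the root. It lists the last letters of the histories of the nodes that are not fresh, followed by the types of the fresh nodes. It depends only on the view, and it is applicable by Lemma 5.
- The stack announces $(\theta_1,\dots,\theta_r,\delta)$ if some path descends from $\varphi(\sigma)$ through $r$ nodes of these types and ends at a node with an attached world of description $\delta$.

All remaining actions are arbitrary, and all remaining updates and announcement sets are empty. Condition (G1) holds because the worlds $(X,\varepsilon)$ are attached to the root.

Say that a world *witnesses* $(\sigma,\delta)$ if it is attached to $\varphi(\sigma)$ and has description $\delta$. Every start has a witness. Indeed, nodes of equal type have children of the same types and worlds of the same descriptions, so an announced path can be followed through the children chosen by $\varphi$.

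Let $(X,g)$ witness $(\sigma,\delta)$. By (Branch), $\varphi(\sigma|h_v)=n_v(g)$ for each $v\notin X$. So for any step $\alpha$, the pair $(X,g\alpha)$ is a world, and $\eta_v$ is read off the branch of $n_v(g\alpha)$. By (Branch) again, the step is coherent. It is steady exactly when $n_{u_X}(g\alpha)$ is not fresh. Thus $\delta'$ is the description of $(X,g\alpha)$, and its counter is at most $K$.

Suppose $\eta_{u_X}$ has $i$ letters from $\Sigma$. Lemma 5 and induction on $j\le i$ show that $\varphi(\sigma'|j)$ is the ancestor of $n_{u_X}(g\alpha)$ at depth $j$. For a reset, the rest of this branch supplies the announcement required at $\sigma'|i$. For a steady step, $(X,g\alpha)$ witnesses $(\sigma',\delta')$. This proves (G2).

Finally, along an infinite sequence of steady steps from a start, these witnesses are prefixes of one $X$-deviant trace. That trace lies in $\Phi_X$, which proves (G3). ∎

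**Theorem 2.** *For an architecture with no fork and no loop, realizability with ω-regular requirements is decidable. Whenever a solution exists, one consisting of Moore machines can be computed.*

*Proof.* Let $B=\Sigma\cup\Theta\cup\{\bot\}$, and let $\Lambda$ be the finite set of possible labels of a stack. A labeling is given by functions $\lambda_0,\dots,\lambda_d$ as in Theorem 1, where $\lambda_l$ labels the stacks with $l$ rows.

Steady steps only append columns. So the stacks in a sequence of steady steps are initial parts of a single input, and all labels consulted are outputs on that input. This includes the announcement that makes the first configuration a start. For a final reset, the one further label consulted is that of $\sigma'|i$. It is an output on any input whose first $i$ rows continue with $\alpha_1,\dots,\alpha_i$.

Consider the following property of an input with its outputs. All updates are applicable, (G1) holds, and (G2) and (G3) hold for all starts and steady steps that follow the input. The announcement of a reset is checked only when the first $i$ rows continue as just described. This property is expressible in monadic second-order logic, by quantifying over the sequence of letters and descriptions. It is therefore effectively ω-regular (Büchi 1962). A labeling is good iff the property holds on every input. Theorem 1 and Lemma 6 now give decidability.

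In the positive case, Theorem 1 supplies Moore machines for the $\lambda_l$. Run their product on stacks padded to $d$ rows with $\bot$. An agent holding $\sigma$ stores its number of rows and the state reached on each $\sigma|j$. After an update with $i$ letters from $\Sigma$, the padded table $\sigma'|j$ is the padded table $\sigma|\min(i,j)$ followed by one column determined by the update. So this finite memory suffices to implement $\pi^\lambda$. ∎

## 5 Lower Bound

Fix an architecture with a fork or a loop. From a deterministic Turing machine $M$ we construct an instance that has a finite-state solution if $M$ halts and rejects the empty tape, and no solution if $M$ accepts it.

In the instance, agents are shown configurations of $M$ and may raise alarms. Silence is required on the initial configuration, silence on one configuration forces silence on the next, and an alarm is required on an accepting configuration.

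### 5.1 Signals and Slots

Assume that $M$ never moves left of its first cell and that halting configurations repeat. Write configurations as infinite words over an alphabet $\Gamma$ with blank $\square$, marking the scanned cell with the state. Let $f:\Gamma^3\to\Gamma$ be the local transition rule, and let $c_b$ be the configuration after $b$ steps on the empty tape.

A *signal* is a word in $\bot^*\Gamma^\omega$. For an infinite word $w$ over $\Gamma\cup\{\bot\}$, put $Zw=\bot w$ and
$$(Tw)[t]=\begin{cases}\bot&\text{if }w[t]=\bot,\\ f(w[t-2],w[t-1],w[t])&\text{otherwise.}\end{cases}$$
In the arguments of $f$, both $\bot$ and negative positions are read as $\square$. The maps $Z$ and $T$ commute, and $Z^aT^bc_0=\bot^a\square^bc_b$.

A finite word is *valid* if it is a prefix of some $Z^aT^bc_0$. If the first $t$ letters of $w$ form a valid word, then so do those of $Zw$ and $Tw$. If $M$ halts and rejects, the valid words form a regular language, and none contains the accepting state.

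The action of an agent will consist of an alarm bit and one symbol of $\Gamma\cup\{\bot\}$ for each *slot* that it owns. We begin with the *base slots*, each of which has a default rule. For indices $i$ modulo some $m$, we choose a link $u_i\sim_{X_i}u_{i+1}$, a base slot $s_i$, a map $T_i$, and contents $e_i(w)$ of the base slots for each signal $w$. Slots whose contents are imposed, rather than given by their rule, are called *driven*.

**From a Fork.** Given a fork $u\sim_{\{p,q\}}v$, put $m=2$, $u_0=u$, $u_1=v$, $X_i=\{p,q\}$, and $T_i=T$. Agent $p$ owns $s_0$ and agent $q$ owns $s_1$. By default both slots carry $\bot$. In $e_i(w)$ both are driven: $s_i$ carries $w$ and $s_{i+1}$ carries $Tw$.

**From a Loop.** Given a loop with vertices $(x_i,u_i)$, put $X_i=\{x_i\}$ and let $x_i$ own $s_i$. For each $i$, choose a path $x_i=z_0\to\dots\to z_r=x_{i+1}$ with $r\ge1$ and $z_0,\dots,z_{r-1}\notin N(u_{i+1})$. Give each interior vertex a new base slot, which by default carries $Z$ of the preceding slot on the path. By default, $s_{i+1}$ carries $TZ$ of the preceding slot. Put $T_i=Z^rT$. The base slots form a directed cycle. In $e_i(w)$, the slot $s_i$ is driven and carries $w$, and all others follow their rules.

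In both cases $u_i$ sees the owner of $s_i$, and
$$u_{i+1}\text{ has the same view in }e_i(w)\text{ and in }e_{i+1}(T_iw).\tag{$*$}$$
For a fork, $u_{i+1}$ sees only $s_{i+1}$. For a loop, $s_{i+1}$ carries $T_iw$ in both. The two can then differ only on the slots of the $i$-th path that precede $s_{i+1}$, and $u_{i+1}$ does not see their owners.

**Following the Derivations.** The sets $X_i$ need not be coalitions. Fix a derivation tree for each link $u_i\sim_{X_i}u_{i+1}$. Working from its conclusion toward its leaves, we assign to each vertex $u\sim_Xv$ a set of driven slots owned by members of $X$. The conclusion has those of $e_i$. Both premises of (R3) inherit the driven slots unchanged.

Suppose (R2) derives $u\sim_Yv$ from $u\sim_Xv$. For each driven slot $s$ of the former, choose a path $z_0\to\dots\to z_r$ from $X$ to the owner of $s$, with $z_0,\dots,z_{r-1}\notin N(u)\cup N(v)$. If $r=0$, the slot remains driven. Otherwise give $z_0,\dots,z_{r-1}$ one new slot each. Each of these *feeds* the next, and the last feeds $s$. In the premise, the slot of $z_0$ is driven in place of $s$.

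The *protocol* is the following rule for all slots. If some feeder of a slot carried a symbol other than $\bot$ in the previous round, the slot copies that symbol, with ties broken in a fixed order. Otherwise a base slot follows its default rule, and any other slot carries $\bot$. Every agent can follow the protocol with finite memory and its own channels.

Each slot $s$ leads to a unique base slot by some number $o(s)\geq 0$ of feeding steps. Let $P$ be the largest $o(s)$, and call a signal *late* if it begins with $\bot^P$. For a vertex $\nu$ of the $i$-th derivation and a late signal $w$, define a trace $g_\nu(w)$ without alarms:

- The base slots are as in $e_i(w)$.
- Each slot $s$ on the feeding chain from a driven slot to its base slot carries the word of that base slot, with the first $o(s)$ letters removed.
- All other slots carry $\bot^\omega$.

At the conclusion of the derivation, we continue to write $e_i(w)$ for this trace.

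**Lemma 7.** *Let $\nu$ be a vertex labeled $u\sim_Xv$, and let $w$ be late.*

1. *In $g_\nu(w)$, all agents outside $X$ follow the protocol.*
2. *An application of (R2) preserves the views of its two agents, and an application of (R3) preserves the whole trace.*
3. *Delayed by $o(s)$ rounds, the content of each slot $s$ is $\bot^\omega$ or has the form $Z^aT^bw$. For some slot that $u$ sees, it is exactly $w$.*

*Proof.* (1) Driven slots belong to $X$, so it suffices to check the others. A slot on no chain has only feeders carrying $\bot^\omega$, and it follows its default rule. An undriven slot on a chain carries the content of its feeder on that chain one round later, and its other feeders carry $\bot^\omega$. It remains to check that, for a base slot on a chain, the default rule gives $\bot$ while the feeder does. For a fork it always gives $\bot$. For a loop it gives a word $Z^aT^bw$, which is $\bot$ as long as $w$ is.

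(2) Rule (R2) changes only slots whose owners are outside $N(u)\cup N(v)$. Rule (R3) changes nothing.

(3) The first assertion holds by construction. At the conclusion of the derivation, $u_i$ sees $s_i$. By (2), the second assertion passes to the premise of (R2) and to the left premise of (R3). In the right premise $z\sim_Xv$, agent $z$ sees all of $X$, so it sees the driven slot that leads to $s_i$. ∎

### 5.2 Requirements

Each leaf $\nu$ of a derivation is an instance of (R1). Write $X_\nu$ for its coalition and $u_\nu$ for its left agent. The coalition is nonempty, since it owns a driven slot. Let $\nu_0$ be the leftmost leaf of derivation $0$. Its left agent is $u_0$, which has the same view in $g_{\nu_0}(w)$ and in $e_0(w)$.

For a nonempty $X\in\mathcal C$, a history $h\alpha$ is *$X$-bad* if

- **(B1)** some agent outside $X$ violates the protocol in $\alpha$.

It is also $X$-bad if there are a leaf $\nu$ with $X_\nu=X$ and a late signal $w$ such that $h$ is a prefix of $g_\nu(w)$ and one of the following holds.

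- **(B2)** In $\alpha$, some agent outside $X$ raises an alarm and $u_\nu$ does not.
- **(B3)** $\nu=\nu_0$, $w=Z^Pc_0$, and $u_0$ raises an alarm in $\alpha$.
- **(B4)** $\nu=\nu_0$, the first $|h|$ letters of $w$ contain the accepting state, and $u_0$ raises no alarm in $\alpha$.

Let $\Phi_X$ consist of the traces with no $X$-bad prefix, and let $\Phi_\emptyset=\Sigma^\omega$.

Each letter of $g_\nu(w)$ depends on a bounded window of $w$ reaching at most $P$ rounds ahead, and one base slot displays $w$ itself. The quantifier over $w$ is thus a finite disjunction over its next $P$ letters. It follows that the bad histories are effectively first-order definable. We can therefore compute a DFA and an LTLf formula for them, and an LTL formula for $\Phi_X$ (Kamp 1968; De Giacomo and Vardi 2013).

**Lemma 8.** *If $M$ halts and rejects, there is a solution consisting of Moore machines. If $M$ accepts, there is no solution.*

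*Proof.* Suppose $M$ halts and rejects. Let every agent follow the protocol. After $t$ rounds, it raises an alarm iff it sees a slot $s$ whose content, delayed by $o(s)$, has an invalid prefix of length $t$. The valid words form a regular language, so these strategies are finite-state.

Case (B1) never occurs on an $X$-deviant trace. Consider a prefix of $g_\nu(w)$ of length $t$. By Lemma 7(3), if the first $t$ letters of $w$ are valid, no agent following the profile raises an alarm next. If they are invalid, $u_\nu$ does. This excludes (B2), (B3), and (B4).

Now suppose $M$ accepts and $\pi$ is a solution. Call an agent *silent* on a trace if its strategy raises no alarm on its view of any prefix. We claim that, for every vertex $\nu$ labeled $u\sim_Xv$ and every late $w$, if $u$ is silent on $g_\nu(w)$ then so is $v$.

At a leaf we show more: if $u$ is silent, then $g_\nu(w)$ is $X$-deviant. Suppose its prefix $h$ is $X$-deviant. Let $\alpha$ be the letter in which $X$ continues as in $g_\nu(w)$ and the others follow $\pi$. Then $h\alpha$ extends to an $X$-deviant trace, so it is not $X$-bad. By (B1) and Lemma 7(1), its slots agree with $g_\nu(w)$. Since $u$ raises no alarm, (B2) shows that nobody does. So $h\alpha$ is again a prefix of $g_\nu(w)$. This proves the claim at leaves, and Lemma 7(2) carries it through (R2) and (R3).

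The same induction, with (B3) in place of the assumption of silence, shows that $u_0$ is silent on $g_{\nu_0}(Z^Pc_0)$. Hence it is silent on $e_0(Z^Pc_0)$. By the claim and $(*)$, if $u_i$ is silent on $e_i(w)$, then $u_{i+1}$ is silent on $e_{i+1}(T_iw)$.

Going around the indices often enough, we find that $u_0$ is silent on $e_0(w)$ for a late signal $w=Z^aT^bc_0$ that contains the accepting state. It is then silent on $g_{\nu_0}(w)$, so that trace is $X_{\nu_0}$-deviant. By (B4) the trace has a bad prefix, a contradiction. ∎

The machines that accept the empty tape and those that halt and reject it are recursively inseparable. For $\mathcal C=\mathcal C_W$, our instance is a game with finite-horizon goals: each $j\notin W$ wants a $\{j\}$-bad prefix, and each winner accepts everything. We obtain the following.

**Theorem 3.** *For an architecture with a fork or a loop, realizability is undecidable, both for arbitrary strategies and for Moore machines. If $\mathcal C=\mathcal C_W$, this holds for $W$-NE realizability with finite-horizon DFA, NFA, AFA, or LTLf goals, and with LTL goals.*

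Lemma 1 and Theorems 2 and 3 together give the classification.

**Theorem 4.** *Fix an architecture, and let the alphabets and ω-regular requirements be the input. Realizability by pure strategies is decidable iff the architecture has no fork and no loop. The same criterion holds for realizability by Moore machines. For $\mathcal C=\mathcal C_W$, it holds for $W$-NE realizability with ω-regular goals and with each class of goals in Theorem 3. The criterion can be tested in polynomial time from the network and the list of coalitions.*

## 6 Special Networks

### 6.1 Mutual Observation

Suppose that $x\to v$ implies $v\to x$, so that the network is an undirected graph. Such a graph is *trivially perfect* if it has no induced path or cycle on four vertices. Equivalently, it arises from a rooted forest by joining each vertex to all of its proper ancestors (Golumbic 1978).

**Corollary 4.1.** *On an undirected network, $W$-NE realizability is decidable for every $W$ iff the network is trivially perfect.*

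*Proof.* Write $N[x]=N(x)\cup\{x\}$. An induced path or cycle $u,x,y,v$ is the same as an edge $xy$ with $u\in N[x]\setminus N[y]$ and $v\in N[y]\setminus N[x]$.

(→) Given such an edge, $(x,u)\Rightarrow(y,v)\Rightarrow(x,u)$ is a loop whenever $x,y\notin W$.

(←) Now $N[x]$ and $N[y]$ are nested for every edge $xy$. Suppose $(x,u)\Rightarrow(y,v)$. A shortest path witnessing $y\in F_{\{x\}}(v)$, followed by $v$, is an induced path. It must therefore be $x,y,v$, and so $N[x]\subsetneq N[y]$. Hence there is no loop.

To exclude forks, put $S=N(u)\cup N(v)$. We first show that if $C$ is a clique and $u,v\notin C$, then $R(C,S)\cap S$ is a clique. Suppose it has distinct nonadjacent members $y,y'$. They are joined by a path with interior in $R(C,S)\setminus S$. Let $y,z_1,z_2,\dots$ be a shortest such path, and assume by symmetry that $y\in N(u)$. We have $u\notin R(C,S)$ and $z_1\notin S$, so $u\in N[y]\setminus N[z_1]$. But $z_2\in N[z_1]\setminus N[y]$, which contradicts nesting.

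Next, $R(X,S)\cap S$ is a clique for every link $u\sim_Xv$. For (R1), apply the preceding paragraph, since $|X|\le1$. For (R2), use $R(Y,S)\subseteq R(X,S)$. For (R3), we have $X\subseteq N(z)$, so the induction hypothesis for $u\sim_Xz$ makes $X$ a clique, and the preceding paragraph applies again.

In a fork, $p$ and $q$ would thus be adjacent, with $u\in N[p]\setminus N[q]$ and $v\in N[q]\setminus N[p]$. This is impossible. ∎

### 6.2 Three Agents

**Corollary 4.2.** *On networks with at most three agents, $W$-NE realizability is undecidable exactly when the network is a directed triangle and $W=\emptyset$.*

*Proof.* A fork needs four distinct agents. For an edge $(x,u)\Rightarrow(y,v)$, the agents $x,y,v$ are distinct, with $x\to y\to v$ and $x\not\to v$. In a loop, the next edge forces $v\to x$ and $y\not\to x$, and the one after forces $v\not\to y$. So the network is a directed triangle.

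There, a loop exists iff for each agent $x$ the other two are linked over $\{x\}$. With three agents, any application of (R2) or (R3) that yields such a link has the same link as a premise. So it must come from (R1), which means $x\notin W$. ∎

### 6.3 One Coalition

For a single environment, we recover the ordering condition behind the criterion of Finkbeiner and Schewe (2005).

**Corollary 4.3.** *If $\mathcal C=\{\emptyset,E\}$, realizability is decidable iff $\succeq_E$ is total on the agents outside $E$.*

*Proof.* Two incomparable agents give a fork, as in Lemma 3. Suppose the preorder is total. Then, for $u,v\notin E$,
$$R(E,N(u)\cup N(v))=R(E,N(u))\cap R(E,N(v)).$$
By induction on derivations, every link $u\sim_Xv$ with $X\ne\emptyset$ has $u,v\notin E$ and has $X$ inside this set. A fork would then make $u$ and $v$ incomparable. An edge $(x,u)\Rightarrow(y,v)$ has $x\in D_E(v)\cap N(u)$, so $u$ is strictly above $v$. Hence there is no loop. ∎

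Testing deviators separately is insufficient even on acyclic networks. Let $j$ and $j'$ be the only agents outside $W$, let them see nobody, and put
$$N(a)=N(b)=\{j,j'\},\quad N(z)=\{a,b\},\quad N(u)=\{a,j'\},\quad N(v)=\{b,j\}.$$
Both $\succeq_{\{j\}}$ and $\succeq_{\{j'\}}$ are total. Yet (R2) gives $u\sim_{\{a,b\}}z$ from $j$ and $z\sim_{\{a,b\}}v$ from $j'$, and (R3) joins these links into a fork.

## 7 Concluding Remarks

We have classified the networks on which pure equilibria with bounded-channel strategies can be synthesized. With full observation, the representation of goals governs the complexity of realizability. The boundary of decidability, by contrast, is the same for finite-horizon DFA goals as for all ω-regular goals, and depends only on who sees whom and who may deviate.

We have not determined the exact complexity of each decidable architecture, and the bound $d$ is crude. The lower bound uses alphabets chosen by the reduction and goals that can inspect the relaying agents. Fixing the alphabets, or restricting the channels of the goals as well, may make further networks decidable. Theorem 2 continues to apply under either restriction.
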